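\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ee{\mathcal{E}}
\def\LL{\mathcal{L}}
\def\BB{\mathcal{B}}
\def\UU{\mathcal{U}}
\def\Pc{\mathcal{P}}
\def\Y{\mathcal{Y}}
\def\St{\mathsf{S}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Sharp Storage Exponents for Risk Minimization\\ with General Losses over Bounded Schauder Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

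\begin{abstract}
In this paper, we determine how much storage a one-pass algorithm needs to minimize a convex risk whose minimizer lies in a generalized Besov ball. This is the setting of the adaptive Schauder stochastic mirror descent of Bai, Lu and Shi. We consider uniformly bounded bases of $\LL^p$ with $1<p<\infty$, bounded responses, and losses with a locally $(\nu-1)$-H\"older subgradient, $1\le\nu\le2$. The algorithm must reach excess risk $\eps$ whenever the minimizer has regularity $s_0>\frac12-\frac1{2p}$, and its storage is measured when the regularity is $s\ge s_0$. With polynomially many samples, the optimal storage in the worst case over such bases and losses is $\eps^{-\kappa+o(1)}$ bits, where
\[
\kappa=\frac1{a_0+(\nu-1)a},\qquad a_0=2s_0+\frac1p-\frac12,\qquad a=2s+\frac1p-\frac12 .
\]
Additional data barely help: for a fixed rearrangement of the Walsh system, uniform inputs and an explicit loss, $n$ samples still require $\eps^{-\kappa}e^{-C\sqrt{\log n}}$ bits. This remains true if only the minimal value of the risk is to be estimated. For the absolute loss, the worst-case exponent $1/a_0$ is already forced by distributions whose minimizer is zero. The matching upper bound is attained by an exchange algorithm that does not know $s$.
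\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,Y)$ have an unknown distribution $\rho$ on $\Omega\times\RR$, and let $\ell$ be a convex loss. We study the storage needed to solve
\begin{equation}\label{eq:problem}
f_\rho\in\arg\min_{f\in\LL^p_{\rho_X}(\Omega)}\ee(f),\qquad \ee(f):=\EE_\rho[\ell(f(X),Y)],
\end{equation}
from independent samples that are seen only once. Bai, Lu and Shi \cite{BLS} proposed adaptive Schauder stochastic mirror descent (AS-SMD) for this problem. After $n$ samples, their method holds the first $L_n=\lceil n^\theta\rceil$ coefficients of its iterate in a Schauder basis $\{\phi_j\}$. Their analysis covers general bases and general losses, and low storage is one of its stated aims. The regularity of $f_\rho$ is measured in generalized Besov spaces $\BB^s_{p,p}$. The smoothness of the loss is measured by an exponent $\nu\in[1,2]$, with $\nu=1$ for nondifferentiable losses. For $1<p<\infty$ and $s\ge s_0>\frac12-\frac1{2p}$, put
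\begin{equation}\label{eq:kappa}
a_0=2s_0+\frac1p-\frac12,\qquad a=2s+\frac1p-\frac12,\qquad \kappa=\frac1{a_0+(\nu-1)a}.
\end{equation}
Suppose that $f_\rho\in\BB^{s_0}_{p,p}$. Under further conditions on the basis and the loss, \cite[Theorem~1]{BLS} gives the rate $n^{-1/\max\{p,2\}}$, up to logarithms, provided that $1/\theta<\max\{p,2\}\,\nu\,(a_0-\frac12)$. Reaching excess risk $\eps$ through this guarantee therefore takes at least of order $\eps^{-1/(\nu(a_0-1/2))}$ coefficients. The regularity does not enter the exponent of the rate, but it does determine the storage. Moreover, $L_n$ follows the sample size and not the data, so the same storage is spent when $f_\rho$ is much smoother than assumed, or even zero. We ask how far the storage exponent can be lowered, and how much can be saved by choosing the subspace from the data.

For least squares over a Sobolev ellipsoid of known smoothness, Zhang and Simon \cite{ZS} showed that a truncated stochastic gradient method has nearly minimal storage among rate-optimal estimators; see also Quan and Lin \cite{QL}. There the benchmark is essentially the number of bits needed to describe an accurate estimate. This benchmark says nothing when $f_\rho=0$, or when the answer is a single number. The closest formulation of our question is due to Szab\'o and van Zanten \cite{SvZ}, who asked whether the communication of a distributed estimator can adapt to unknown smoothness; see also Cai and Wei \cite{CW}. The impossibility results of \cite{SvZ} arise because each machine has too few observations to test the smoothness. Memory lower bounds are also known for sparse regression \cite{SD}, parity learning \cite{Raz}, and non-Gaussian component analysis \cite{DH,MST}. In those problems the hidden parameter is hard to find. In our examples it is easy to find, both hypotheses contain it, and the difficulty is to decide without storing it whether it matters.

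We show that, for uniformly bounded bases, bounded responses and polynomial sample sizes, $\kappa$ is the exact worst-case storage exponent. More precisely, consider an algorithm that uses $n$ samples and reaches excess risk $\eps$ on the unit ball of $\BB^{s_0}_{p,p}$. For an explicit basis and loss, it must store $\eps^{-\kappa}e^{-C\sqrt{\log n}}$ bits on some distribution whose minimizer lies in the unit ball of $\BB^s_{p,p}$ (Theorem~\ref{thm:lower}). The exponent thus persists as long as $\log n=o(\log^2(1/\eps))$. Conversely, for every bounded basis and every loss with exponent $\nu$, one algorithm with polynomially many samples stores $O(\eps^{-\kappa}\log(1/\eps))$ bits for all $s\geq s_0$ simultaneously (Theorem~\ref{thm:upper}). Taking $s=s_0$, the exponent $1/(\nu(a_0-\frac12))$ above can be lowered to $1/(\nu a_0)$ and no further. For $p\ge2$, this is compatible with the rate $n^{-1/2}$ (Theorem~\ref{thm:rate}). For $s>s_0$, the smoothness of the loss decides how much of the extra regularity can be exploited. If $\nu=2$, the exponent is $1/(a_0+a)$, whereas knowing $s$ would give $1/(2a)$. If $\nu=1$, it remains $1/a_0$, even when $f_\rho=0$. The same exponents govern the estimation of the number $\ee(f_\rho)$. This contrasts with sample complexity in linear regression, where the optimal risk can be much cheaper to estimate than the optimal predictor \cite{KV}. Both kinds of generality in \cite{BLS} matter here. The exponent drops to $1/(\nu a)$ if, in our example, the loss is replaced by least squares or the basis is put back in its classical order (Proposition~\ref{prop:free}).

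The main new tool is Lemma~\ref{lem:key}. Roughly speaking, a summary of a random sign vector $x\in\{\pm1\}^d$ by far fewer than $d$ bits is almost uncorrelated with $h(\langle v,x\rangle)$ when $h$ has many vanishing Gaussian moments. The exceptional directions $v$ are so rare that we can take a union bound over all memory states. Moment matching along a hidden direction comes from statistical query lower bounds \cite{DKS}, and one-sided versions of it appear in \cite{DKKTZ,DRZ}. Comparing two streams one sample at a time is a standard hybrid argument; see, for example, \cite{KKS}. Our upper bounds combine Maurey's sparsification \cite{Pisier}, smoothing for greedy methods \cite{SSZ}, the Frank--Wolfe gap as a stopping rule \cite{Jaggi}, and the sketches of \cite{AMS}.

Section~\ref{sec:prelim} introduces the function classes and the model of computation. Section~\ref{sec:main} contains the assumption on the loss, the algorithm and the main results. The proofs are in Section~\ref{sec:proofs}, and three technical lemmas are in Appendix~\ref{sec:appendix}.

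\section{Preliminaries}\label{sec:prelim}

Throughout, $1<p<\infty$, $p'=p/(p-1)$ and $s\ge s_0>\frac12-\frac1{2p}$, so that $a\ge a_0>\frac12$ in \eqref{eq:kappa}. Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the operator norm of a matrix.

Let $\{\phi_j\}_{j\ge1}$ be measurable functions on $\Omega$ with $|\phi_j|\le1$. The unit ball of the generalized Besov space $\BB^s_{p,p}$ of \cite{BLS} is
\[
\UU^s=\Big\{f=\sum_{j\ge1}\beta_j\phi_j\ \Big|\ \|f\|_{\BB^s_{p,p}}^p:=\sum_{j\ge1}j^{2sp}|\beta_j|^p\le1\Big\}.
\]
We write $S_Df=\sum_{j\le D}\beta_j\phi_j$. Our upper bounds do not need $\{\phi_j\}$ to be a basis; if the coefficients are not unique, we fix an admissible choice. Set $R=\big(\frac{2s_0p'}{2s_0p'-1}\big)^{1/p'}\ge1$. H\"older's inequality gives, for $f\in\UU^s$ and integers $D\ge1$,
\begin{equation}\label{eq:tail}
\sum_{j\ge1}|\beta_j|\le R,\qquad \sum_{j>D}|\beta_j|\le RD^{1/2-a}.
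\end{equation}
In particular, the series converges uniformly and $|f|\le R$.

The lower bound uses one fixed basis on $\Omega=[0,1)$. The Walsh system in Paley order contains the Rademacher functions $r_1,r_2,\dots$. We put $\phi_{2i}=r_i$ and let $\phi_1,\phi_3,\phi_5,\dots$ be the remaining Walsh functions in their original order. We call this the \emph{interlaced Walsh basis}. It is orthonormal and takes the values $\pm1$. By Lemma~\ref{lem:basis}, it is a Schauder basis of $\LL^p[0,1)$ for every $1<p<\infty$.

\begin{definition}\label{def:alg}
A one-pass algorithm with $n$ samples consists of a random seed $\omega$, independent of the data, and measurable maps $\Gamma_1,\dots,\Gamma_{n+1}$. Starting from the empty string $M_0$, it computes finite binary strings
\[
M_i=\Gamma_i(M_{i-1},X_i,Y_i,\omega),\qquad 1\le i\le n,
\]
and outputs $\Gamma_{n+1}(M_n,\omega)$. Its storage $\St$ is the largest length of $M_1,\dots,M_n$.
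\end{definition}

The storage is a random variable, so it may depend on the data. The seed, the time index and all computations on the current sample are free of charge. These conventions only strengthen the lower bound.

\section{Main Results}\label{sec:main}

We begin with the assumption on the loss. The bound $3$ on the responses is a normalization.

\begin{assumption}\label{ass:loss}
Let $\Y\subset[-3,3]$ be a Borel set and let $1\le\nu\le2$. The loss $\ell:\RR\times\Y\to[0,\infty)$ is Borel and convex in its first argument, with a Borel subgradient $g_\ell$. For every $B>0$ there is $C_B$ such that, for $|u|,|u'|\le B$ and $y\in\Y$,
\[
\ell(u,y)+|g_\ell(u,y)|\le C_B,\qquad |g_\ell(u,y)-g_\ell(u',y)|\le C_B|u-u'|^{\nu-1}.
\]
\end{assumption}

For $\nu=1$ the second condition adds nothing to the first. For bounded responses, the assumptions on the loss in \cite{BLS} imply Assumption~\ref{ass:loss} with the same $\nu$. Our extremal examples are the absolute loss $|u-y|$, with $\nu=1$, and the insensitive losses of support vector regression,
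\[
\ell_\nu(u,y)=(|u-y|-1)_+^\nu,\qquad 1\le\nu\le2 .
\]
These examples also satisfy the assumptions on the loss in \cite{BLS}, with growth exponent $\nu$.

Let $\Pc_s$ be the set of distributions $\rho$ on $\Omega\times\Y$ for which \eqref{eq:problem} has a solution $f_\rho\in\UU^s$. Thus $\Pc_s\subset\Pc_{s_0}$.

\begin{definition}
A one-pass algorithm is an \emph{$\eps$-learner} if it outputs a measurable function $\hat f$ with $\PP_\rho(\ee(\hat f)-\ee(f_\rho)\le\eps)\ge0.9$ for every $\rho\in\Pc_{s_0}$. It is an \emph{$\eps$-evaluator} if it outputs a number $\hat e$ with $\PP_\rho(|\hat e-\ee(f_\rho)|\le\eps)\ge0.9$ for every $\rho\in\Pc_{s_0}$.
\end{definition}

\subsection{Adaptive Schauder Exchange Algorithm}\label{sub:alg}

The algorithm tries increasing budgets $D$. With budget $D$, it uses the first $D$ basis functions and at most $D$ others, which are selected from the data. For an integer $D\ge1$ and $0<\tau\le D^{-1/2}$, put
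\[
N=\lceil\tau^{-2}\rceil,\qquad J=D+\lceil\tau^{-\nu/(a_0-1/2)}\rceil,\qquad \zeta=\frac{\tau^\nu}{N+D}.
\]
The candidates are the sums $f=\psi_1+\dots+\psi_{N+D}$ with $\psi_i\in\mathcal A_i$, where
\[
\mathcal A_i=\begin{cases}
\{0\}\cup\{\pm RN^{-1}\phi_j: j\le D\}, & i\le N,\\[2pt]
\{0\}\cup\{\pm2R\tau D^{-1/2}\phi_j: D<j\le J\}, & N<i\le N+D.
\end{cases}
\]
Every candidate satisfies $|f|\le3R$. An \emph{exchange} replaces one $\psi_i$ by another element of $\mathcal A_i$. We compare candidates by the smoothed risk
\[
\ee^\tau(f)=\EE_\rho[\ell^\tau(f(X),Y)],\qquad \ell^\tau(u,y)=\frac1{2\tau}\int_{-\tau}^\tau\ell(u+z,y)\,dz .
\]
The routine $\textsc{Search}(D,\tau)$ starts from $f=0$ and goes through the possible exchanges one at a time. For each, it estimates the change in $\ee^\tau$ to within $\zeta$ from fresh samples. If the estimate is at most $-2\zeta$, it makes the exchange and restarts the scan. If a full scan makes no exchange, it returns $f$. For the returned function, define
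\[
\nabla(\psi)=\EE_\rho[\partial_u\ell^\tau(f(X),Y)\,\psi(X)],\qquad \Lambda=\max_{D<j\le J}|\nabla(\phi_j)| .
\]
Algorithm~\ref{alg:main} uses $\Lambda$ to decide whether the budget suffices. The constant $C_0$ comes from Lemma~\ref{lem:search}.

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{set}: $\eta=\eps/(C_0+R(C_0+2))$ and $D_{\max}=\lceil\eta^{-1/(\nu a_0)}\rceil$
\For{$D=1,2,\dots,D_{\max}$ (only $D=D_{\max}$ if $\nu=1$)}
\State $\tau\gets\min\{D^{-a_0},(\eta D^{a_0})^{1/(\nu-1)}\}$ if $\nu>1$, and $\tau\gets D^{-a_0}$ if $\nu=1$
\State $f\gets\textsc{Search}(D,\tau)$
\State Estimate $\Lambda$ to within $\eta$, one index $j$ at a time, and call the result $\hat\Lambda$
\If{$D^{1/2-a_0}\hat\Lambda\le(C_0+1)\eta$}
\State \textbf{return} $f$
\EndIf
\EndFor
\State \textbf{return} $0$
\end{algorithmic}
\caption{Adaptive Schauder Exchange}
\label{alg:main}
\end{algorithm}

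\subsection{Theoretical Analysis}\label{sub:theory}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $1<p<\infty$, $s\ge s_0>\frac12-\frac1{2p}$ and $1\le\nu\le2$. Let $\{\phi_j\}$ be the interlaced Walsh basis and $\Y=[-3,3]$. Let $\ell=\ell_\nu$, or let $\nu=1$ and $\ell$ be the absolute loss. There is $C=C(p,\nu,s_0,s)$ such that the following holds for all $n\ge2$ and $0<\eps<1$. For every $\eps$-learner or $\eps$-evaluator with $n$ samples, there is $\rho\in\Pc_s$ with uniform marginal $\rho_X$ such that
\[
\PP_\rho\Big(\St\ge\big\lfloor\eps^{-\kappa}e^{-C\sqrt{\log n}}\big\rfloor\Big)\ge\frac34 .
\]
If $\nu=1$, then $\rho$ can be chosen with $f_\rho=0$.
\end{theorem}

The exponent can be explained as follows. A minimizer in $\UU^s$ may have a component of size $d^{-a}$ spread over $d$ basis functions. An algorithm with far fewer than $d$ bits cannot remove this component, and is left with a gradient of size $d^{-(\nu-1)a}$. The same gradient could come from a much flatter risk whose minimizer lies at distance $d^{-a_0}$. In that case the excess risk is $d^{-a_0-(\nu-1)a}=d^{-1/\kappa}$. The proof constructs two such distributions and shows that the algorithm cannot tell them apart.

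The next theorem shows that no bounded basis and no admissible loss has a larger exponent.

\begin{theorem}\label{thm:upper}
Let $1<p<\infty$, $s_0>\frac12-\frac1{2p}$ and $|\phi_j|\le1$, and let $\ell$ satisfy Assumption~\ref{ass:loss}. There is $C=C(p,\nu,s_0,\ell)$ such that, for $0<\eps\le\frac12$, Algorithm~\ref{alg:main} can be run as an $\eps$-learner with $n\le\eps^{-C}$ samples, and
\[
\PP_\rho\big(\St\le C\eps^{-\kappa}\log(1/\eps)\big)\ge0.9\qquad\text{for all }s\ge s_0\text{ and }\rho\in\Pc_s .
\]
There is also an $\eps$-evaluator with these properties.
\end{theorem}

The number of samples in Theorem~\ref{thm:upper} is a large power of $1/\eps$. When $p\ge2$ and only the exponent $1/(\nu a_0)$ is sought, $O(\eps^{-2})$ samples suffice. The proof is a short application of sketching and stochastic gradient descent.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:upper}, suppose that $p\ge2$. For every $n\ge2$ there is a one-pass algorithm with $n$ samples such that, with $C=C(p,\nu,s_0,\ell)$,
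\[
\sup_{\rho\in\Pc_{s_0}}\EE\big[\ee(\hat f)-\ee(f_\rho)\big]\le Cn^{-1/2},\qquad \St\le Cn^{1/(2\nu a_0)}\log n .
\]
\end{theorem}

By Markov's inequality, an algorithm with expected excess risk at most $\eps/10$ on $\Pc_{s_0}$ is an $\eps$-learner. Theorems~\ref{thm:lower} and~\ref{thm:rate} therefore give the following.

\begin{corollary}
Let $p\ge2$, and consider the absolute loss with the interlaced Walsh basis. The rate $O(n^{-1/2})$ is attainable uniformly on $\Pc_{s_0}$ with $O(n^{1/(2a_0)}\log n)$ bits. Every sequence of one-pass algorithms with this rate uses at least $n^{1/(2a_0)-o(1)}$ bits, with probability at least $3/4$, on some sequence of distributions with $f_\rho=0$.
\end{corollary}

Finally, the gap between $\kappa$ and $1/(\nu a)$ depends on both the loss and the ordering of the basis.

\begin{proposition}\label{prop:free}
In each of the following cases, a modification of Algorithm~\ref{alg:main} satisfies Theorem~\ref{thm:upper} with $1/(\nu a)$ in place of $\kappa$.
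\begin{enumerate}
\item[(i)] The basis is the interlaced Walsh basis, $\ell(u,y)=(u-y)^2$, $\nu=2$, and only distributions with uniform $\rho_X$ are considered.
\item[(ii)] The basis is the Walsh system in Paley order, and $\ell$ satisfies Assumption~\ref{ass:loss}.
\end{enumerate}
\end{proposition}

\subsection{Extension to Statistical Inverse Problems}

The inverse problems of \cite[Section~3.3]{BLS} have the risk $\EE[\ell((Af)(X),Y)]$. Here $f$ belongs to the generalized Besov space of a basis $\{e_j\}$, and $A$ is a known bounded operator from that space into $\LL^p_{\rho_X}$. Suppose that the image $Af^\dag$ of the true solution solves \eqref{eq:problem}. We then recover our setting with $\phi_j=Ae_j$. Hence Theorem~\ref{thm:upper} applies whenever $|Ae_j|\le1$. Conversely, let $\{e_j\}$ be any basis, for instance the Fourier basis, and let $A$ map it to the interlaced Walsh basis. By \eqref{eq:tail}, $A$ is bounded from $\BB^{s_0}_{p,p}$ into $\LL^p[0,1)$, and it is injective. Theorem~\ref{thm:lower} applies to this operator. For inverse problems, the worst-case exponent over operators with $|Ae_j|\le1$ and admissible losses is therefore $\kappa$, whichever basis describes the unknown.

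\section{Proofs}\label{sec:proofs}

We first prove the lemma on which Theorem~\ref{thm:lower} rests. Throughout, $\xi$ denotes a standard Gaussian variable.

\begin{lemma}\label{lem:key}
Let $d,k,q$ be positive integers and $0<\delta\le\frac12$. Let $h:\RR\to[-1,1]$ be Borel with $\EE[h(\xi)\xi^j]=0$ for $0\le j<k$. Let $x$ be uniform on $\{\pm1\}^d$, and let $Z$ be any random variable on the same probability space taking at most $e^q$ values. For $v\in\RR^d$, put
\[
Q_Z(v)=\EE\Big[\big(\EE[h(\langle v,x\rangle)\mid Z]\big)^2\Big].
\]
If $v\sim N\big(0,\frac{1}{(1-\delta)d}I_d\big)$, then
\[
\EE_v\big[Q_Z(v)^q\big]\le(11\delta)^{kq}+\exp\Big(6q-\frac{\delta^2d}{4096}\Big).
\]
\end{lemma}

\begin{proof}
Let $x'$ be a conditionally independent copy of $x$ given $Z$. Then $Q_Z(v)=\EE[h(\langle v,x\rangle)h(\langle v,x'\rangle)]$. Let $(x_1,x_2),\dots,(x_{2q-1},x_{2q})$ be independent copies of $(x,x')$, independent of $v$. By Fubini's theorem,
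\begin{equation}\label{eq:replica}
\EE_v\big[Q_Z(v)^q\big]=\EE_{x_1,\dots,x_{2q}}\,\EE_v\prod_{i=1}^{2q}h(\langle v,x_i\rangle).
\end{equation}
Let $G=(\langle x_i,x_j\rangle/d)_{i,j\le2q}$. By Lemma~\ref{lem:gram}, the event $\|G-I\|>\delta$ has probability at most $\exp(6q-\delta^2d/4096)$. On this event we bound the product by $1$.

Now fix $x_1,\dots,x_{2q}$ with $\|G-I\|\le\delta$. The vector $(\langle v,x_i\rangle)_{i\le2q}$ is centered Gaussian with covariance $G/(1-\delta)=I+\Sigma$, where $0\preceq\Sigma\preceq4\delta I$. It is therefore distributed as the sum of a standard Gaussian vector and an independent vector $U\sim N(0,\Sigma)$. Integrating out the standard Gaussian vector gives
\[
\EE_v\prod_{i=1}^{2q}h(\langle v,x_i\rangle)=\EE\prod_{i=1}^{2q}H(U_i),\qquad H(u):=\EE[h(\xi+u)].
\]
Differentiating the Gaussian density yields $H^{(j)}(u)=\EE[h(\xi+u)\mathrm{He}_j(\xi)]$, where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. Hence $H^{(j)}(0)=0$ for $j<k$. Since $\EE[\mathrm{He}_k(\xi)^2]=k!$, we also have $|H^{(k)}|\le\sqrt{k!}$. Taylor's formula gives $|H(u)|\le|u|^k/\sqrt{k!}$, and so
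\[
\EE\prod_{i=1}^{2q}|H(U_i)|
\overset{\text{(i)}}{\le}(k!)^{-q}\,\EE\Big(\frac{|U|^2}{2q}\Big)^{kq}
\overset{\text{(ii)}}{\le}(k!)^{-q}\big(4\delta(k+1)\big)^{kq}
\overset{\text{(iii)}}{\le}(4e\delta)^{kq}.
\]
Step (i) uses the inequality of arithmetic and geometric means. In (ii), $|U|^2$ is stochastically dominated by $4\delta\chi^2_{2q}$, and $\EE(\chi^2_{2q})^{kq}=\prod_{j=0}^{kq-1}(2q+2j)\le(2q(k+1))^{kq}$. Step (iii) follows from $(k+1)^k/k!=\prod_{j=1}^k(1+1/j)^j\le e^k$. Since $4e<11$, substitution into \eqref{eq:replica} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first treat $\ell=\ell_\nu$. Put
\[
k=\big\lceil\sqrt{\log(100n)}\,\big\rceil\ge3,\qquad \delta=e^{-2k}/11 .
\]
Lemma~\ref{lem:h} provides $h:\RR\to[-1,1]$ with $\EE[h(\xi)\xi^j]=0$ for $j<k$ and $h=e^{-5k}$ on $(0,\infty)$. Let $d$ and $m$ be positive integers, to be chosen in Step~4, with
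\begin{equation}\label{eq:dm}
d\ge e^{11k}m .
\end{equation}
Let $v$ be Gaussian as in Lemma~\ref{lem:key}. By the inequalities of Markov and Chebyshev, there is $c_p$, depending only on $p$, such that
\[
\mathcal V=\big\{v\in\RR^d:\ |v|^2\ge\tfrac12,\ \|v\|_{\ell^p}\le c_pd^{1/p-1/2}\big\}
\]
has probability at least $\frac12$.

\medskip\noindent\textit{Step 1: two distributions.} Fix $v\in\mathcal V$ and define
\[
t(x)=\sum_{i=1}^dv_ir_i(x),\qquad f_v=\mu t,\qquad \mu=\frac{d^{-a_0}}{4^sc_pR},\qquad \gamma=\frac{d^{-(\nu-1)(a-a_0)}}{100}.
\]
Since $r_i=\phi_{2i}$, the function $f_v$ involves only indices up to $2d$. Hence
\begin{equation}\label{eq:norms}
\|f_v\|_{\BB^{s_0}_{p,p}}\le\mu(2d)^{2s_0}\|v\|_{\ell^p}\le1/R,\qquad
\|f_v\|_{\BB^{s}_{p,p}}\le\mu(2d)^{2s}\|v\|_{\ell^p}\le d^{a-a_0}.
\end{equation}
In particular, $|f_v|\le1$ by \eqref{eq:tail}. Under both $\rho_0$ and $\rho_1$, let $X$ be uniform on $[0,1)$. Given $X=x$, and with $t=t(x)$, the response has the following law:
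\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & Y=-1 & Y=1+f_v(x)\ \ (\text{only if }t>0) & Y=0\\ \hline
\rho_0 & \frac13\big(\one_{\{t\le0\}}+h(t)\big) & \frac13\gamma e^{-5k} & \text{remaining mass}\\
\rho_1 & \frac13\one_{\{t\le0\}} & \frac13\gamma e^{-5k} & \text{remaining mass}
\end{array}
\]
These are probability distributions because $|h|\le1$ and $h>0$ on $(0,\infty)$. They differ only by a transfer of the signed mass $h(t)/3$ between the labels $0$ and $-1$. Let $\ee_0$ and $\ee_1$ be their risks.

\medskip\noindent\textit{Step 2: minimizers and separation.} Under $\rho_1$ we have $|f_v(X)-Y|\le1$ almost surely. Thus $\ee_1(f_v)=0$, and $\rho_1\in\Pc_{s_0}$.

To treat $\rho_0$, define
\[
\Psi(b)=\min_{u\in\RR}\big\{u_+^\nu+b(1-u)_+^\nu\big\},\qquad 0<b\le\tfrac1{50}.
\]
Taking $u=0$ gives $\Psi(b)\le b$. Considering $u\ge\frac18$ and $u\le\frac18$ separately gives $\Psi(b)\ge\min\{\frac1{64},\frac{49}{64}b\}\ge\frac34b$. Let $\lambda$ be the minimizer for $b=\gamma$. If $\nu=1$, then $\lambda=0$. If $\nu>1$, then $\lambda/(1-\lambda)=\gamma^{1/(\nu-1)}$. In both cases $0\le\lambda\le d^{a_0-a}$, so $\lambda f_v\in\UU^s$ by \eqref{eq:norms}.

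Where $t\le0$, the prediction $\lambda f_v(x)\in[-1,0]$ has zero loss. Where $t>0$, write $z=f_v(x)\in(0,1]$. For every $u\in\RR$,
\[
\ell_\nu(u,-1)\ge u_+^\nu,\qquad \ell_\nu(u,1+z)\ge(z-u)_+^\nu,\qquad \ell_\nu(u,0)\ge0,
\]
with equality in all three when $0\le u\le z$. The conditional risks of $u$ under $\rho_0$ and $\rho_1$ are therefore at least
\[
\tfrac13e^{-5k}\big(u_+^\nu+\gamma(z-u)_+^\nu\big)\qquad\text{and}\qquad\tfrac13e^{-5k}\gamma(z-u)_+^\nu,
\]
respectively, with equality on $[0,z]$. The first expression is minimized at $u=\lambda z$. Hence $\lambda f_v$ minimizes $\ee_0$, and $\rho_0\in\Pc_s$.

Put $T=\frac13e^{-5k}\EE[f_v(X)_+^\nu]$. We have shown that $\min\ee_0=T\Psi(\gamma)$ and $\min\ee_1=0$. Adding the two conditional bounds shows that $\ee_0(f)+\ee_1(f)\ge T\Psi(2\gamma)$ for every measurable $f$. Consequently,
\begin{equation}\label{eq:sep}
\big(\ee_0(f)-\min\ee_0\big)+\big(\ee_1(f)-\min\ee_1\big)\ge\tfrac12\gamma T,\qquad
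\min\ee_0-\min\ee_1\ge\tfrac34\gamma T .
\end{equation}
By symmetry, Khintchine's inequality and $|v|^2\ge\frac12$, the quantity $\EE[t(X)_+^\nu]$ is bounded below by a positive absolute constant. Since $(\nu-1)(a-a_0)+\nu a_0=1/\kappa$, there is $c=c(p,\nu,s_0,s)>0$ with
\begin{equation}\label{eq:gap}
\gamma T\ge c\,e^{-5k}d^{-1/\kappa}.
\end{equation}

\medskip\noindent\textit{Step 3: the two streams are indistinguishable.} Modify the algorithm so that it enters an absorbing overflow state as soon as it produces a string of length at least $m$. The modified algorithm has $2^m$ states, and we keep the notation $\Gamma_i$ for its transitions. Fix the seed $\omega$. For each $i\le n$, each state $M$ and each $y\in\{-1,0\}$, consider
\[
Z_{i,M,y}=\Gamma_i(M,X,y,\omega),\qquad X\text{ uniform on }[0,1).
\]
These $2n2^m$ random variables do not depend on $v$. We apply Lemma~\ref{lem:key} to each of them, with the sign vector $(r_1(X),\dots,r_d(X))$ and $q=mk^2$. Each takes at most $2^m\le e^q$ values. By \eqref{eq:dm} and $k\ge3$,
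\[
d\ge e^{10k}q\ge4096\,\delta^{-2}(2k^2+6)q .
\]
Hence $\EE_v[Q_Z(v)^q]\le2e^{-2k^2q}$ for each such $Z$. As $4n\le e^q$ and $2^m\le e^q$, Jensen's inequality gives
\begin{equation}\label{eq:max}
\EE_v\max_Z\sqrt{Q_Z(v)}\le\big(4n2^me^{-2k^2q}\big)^{1/(2q)}\le e^{1-k^2}\le\frac{e}{100n}.
\end{equation}

For fixed $\omega$ and $v\in\mathcal V$, the states form a Markov chain under each of $\rho_0$ and $\rho_1$. The label $1+f_v(X)$ contributes equally to the two transition kernels. The probabilities of moving from $M$ to $M'$ at time $i$ thus differ by
\[
\tfrac13\EE\Big[h(t(X))\big(\one_{\{Z_{i,M,-1}=M'\}}-\one_{\{Z_{i,M,0}=M'\}}\big)\Big].
\]
For each of our variables $Z$,
\[
\sum_{M'}\big|\EE[h(t(X))\one_{\{Z=M'\}}]\big|=\EE\big|\EE[h(t(X))\mid Z]\big|\le\sqrt{Q_Z(v)} .
\]
So, at every time and from every state, the two kernels are within $\frac13\max_Z\sqrt{Q_Z(v)}$ in total variation. Coupling the chains step by step, the two laws of $M_n$ are within
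\[
\Delta(v,\omega):=\frac n3\max_Z\sqrt{Q_Z(v)}
\]
in total variation. By \eqref{eq:max}, $\EE_{v,\omega}\Delta\le0.01$. Since $\PP(v\in\mathcal V)\ge\frac12$, we can fix $v\in\mathcal V$ with $\EE_\omega\Delta(v,\omega)\le0.02$. For this $v$, the laws of $(M_n,\omega)$ under $\rho_0$ and $\rho_1$ are within $0.02$ in total variation.

\medskip\noindent\textit{Step 4: conclusion.} Choose
\[
d=\Big\lfloor\Big(\frac{c\,e^{-5k}}{5\eps}\Big)^{\kappa}\Big\rfloor,\qquad m=\big\lfloor\eps^{-\kappa}e^{-C\sqrt{\log n}}\big\rfloor .
\]
There is nothing to prove if $m=0$. Otherwise \eqref{eq:dm} holds once $C=C(p,\nu,s_0,s)$ is large enough, because $k\le4\sqrt{\log n}$. By \eqref{eq:gap}, $\gamma T\ge5\eps$. By \eqref{eq:sep}, no output is then $\eps$-accurate for both $\rho_0$ and $\rho_1$, whether the algorithm is a learner or an evaluator.

Let $F$ be the event that there is no overflow and the output is $\eps$-accurate for $\rho_0$. This event is determined by $(M_n,\omega)$. On $F$ the original algorithm has the same output, which is not $\eps$-accurate for $\rho_1$. Thus $\PP_{\rho_1}(F)\le0.1$, and Step~3 gives $\PP_{\rho_0}(F)\le0.12$. On the other hand, $\rho_0\in\Pc_{s_0}$, so $\PP_{\rho_0}(F)\ge0.9-\PP_{\rho_0}(\St\ge m)$. We conclude that $\PP_{\rho_0}(\St\ge m)\ge0.78$. If $\nu=1$, the minimizer for $\rho_0$ is $\lambda f_v=0$.

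It remains to treat the absolute loss. We have
\[
\tfrac12\big(|u-y-1|+|u-y+1|\big)=1+\ell_1(u,y).
\]
Add an independent random sign to $Y$ in $\rho_0$ and $\rho_1$. The new responses lie in $[-3,3]$, and their absolute-loss risks are $1+\ee_0$ and $1+\ee_1$. The signs can be included in the seed, so the argument above applies unchanged. \qed

\begin{remark}
The minimizers can be made unique. In each of $\rho_0$ and $\rho_1$, replace $Y$ with probability $1/(100n)$ by $f_\rho(X)\pm1$, with a random sign. The added risk vanishes only at $f_\rho$. The lower bounds in \eqref{eq:sep} are multiplied by at least $0.99$, and the law of each stream changes by at most $0.01$ in total variation. The proof then gives $0.76$ in place of $0.78$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

From now on, constants depend only on $p$, $\nu$, $s_0$ and $\ell$.

\begin{lemma}\label{lem:search}
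There is a constant $C_0$ with the following property. Let $\rho\in\Pc_{s_0}$, and suppose that all estimates in $\textsc{Search}(D,\tau)$ have the prescribed accuracy. Then the routine makes at most $C_0/\zeta$ exchanges, and its output satisfies
\begin{equation}\label{eq:sound}
\ee(f)-\ee(f_\rho)\le C_0\tau^\nu+RD^{1/2-a_0}\Lambda .
\end{equation}
If moreover $\rho\in\Pc_s$ and $D^{-a}\le\tau$, then
\begin{equation}\label{eq:complete}
\ee(f)-\ee(f_\rho)+\tau\sqrt D\,\Lambda\le C_0\tau^\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $|u|\le3R$. For $0\le z\le\tau$, convexity and Assumption~\ref{ass:loss} give
\[
0\le\ell(u+z,y)+\ell(u-z,y)-2\ell(u,y)\le z\big(g_\ell(u+z,y)-g_\ell(u-z,y)\big)\le C\tau^\nu .
\]
Hence $\ell\le\ell^\tau\le\ell+C\tau^\nu$ on this range. The derivative $\partial_u\ell^\tau(u,y)=(\ell(u+\tau,y)-\ell(u-\tau,y))/(2\tau)$ is bounded and absolutely continuous in $u$. Almost everywhere,
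\[
0\le\partial_u^2\ell^\tau(u,y)=\frac{g_\ell(u+\tau,y)-g_\ell(u-\tau,y)}{2\tau}\le C\tau^{\nu-2}.
\]

Each exchange that is made lowers $\ee^\tau$ by at least $\zeta$. Since $\ee^\tau\geq0$ and $\ee^\tau(0)\le C$, the number of exchanges is at most $C/\zeta$. At termination, no exchange lowers $\ee^\tau$ by more than $3\zeta$. Thus, for all $i$ and all $\psi_i'\in\mathcal A_i$,
\[
-3\zeta\le\ee^\tau(f+\psi_i'-\psi_i)-\ee^\tau(f)\le\nabla(\psi_i'-\psi_i)+C\tau^{\nu-2}\|\psi_i'-\psi_i\|_\infty^2 .
\]
We sum over $i$ and use $\sum_i\|\psi_i'-\psi_i\|_\infty^2\le4R^2/N+16R^2\tau^2\le20R^2\tau^2$. This gives
\begin{equation}\label{eq:fw}
\nabla(f-f')\le C\tau^\nu
\end{equation}
for every candidate $f'$. By linearity, \eqref{eq:fw} extends to the convex hull of the candidates, which is
\[
\mathcal C=\Big\{\sum_{j\le J}\beta_j\phi_j\ \Big|\ \sum_{j\le D}|\beta_j|\le R,\ \sum_{D<j\le J}|\beta_j|\le2R\tau\sqrt D\Big\}.
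\]
By \eqref{eq:tail} and the choice of $J$, we have $\|f_\rho-S_Jf_\rho\|_\infty\le R\tau^\nu$. The convexity of $\ee^\tau$ then yields
\begin{equation}\label{eq:basic}
\ee(f)-\ee(f_\rho)\le\ee^\tau(f)-\ee^\tau(S_Jf_\rho)+C\tau^\nu\le\nabla(f-S_Jf_\rho)+C\tau^\nu .
\end{equation}
Now $S_Df_\rho\in\mathcal C$, and $|\nabla(S_Jf_\rho-S_Df_\rho)|\le RD^{1/2-a_0}\Lambda$ by \eqref{eq:tail}. Together with \eqref{eq:fw} and \eqref{eq:basic}, this proves \eqref{eq:sound}.

If $f_\rho\in\UU^s$ and $D^{-a}\le\tau$, its coefficients satisfy $\sum_{j>D}|\beta_j|\le R\tau\sqrt D$. Hence $S_Jf_\rho\pm R\tau\sqrt D\,\phi_j\in\mathcal C$ for every $D<j\le J$. Applying \eqref{eq:fw} to these functions gives $\nabla(f-S_Jf_\rho)+R\tau\sqrt D\,\Lambda\le C\tau^\nu$. With \eqref{eq:basic} and $R\ge1$, this proves \eqref{eq:complete}.
\end{proof}

Suppose first that all estimates in Algorithm~\ref{alg:main} are accurate. At every stage,
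\begin{equation}\label{eq:tau}
\tau\le D^{-a_0}\le D^{-1/2},\qquad \tau^\nu\le D^{-a_0}\tau^{\nu-1}\le\eta .
\end{equation}
If the stopping test is passed, then $D^{1/2-a_0}\Lambda\le(C_0+2)\eta$. By \eqref{eq:sound}, the excess risk is then at most $C_0\eta+R(C_0+2)\eta=\eps$.

Let $\rho\in\Pc_s$ and $D=\lceil\eta^{-\kappa}\rceil$. Then $D\le D_{\max}$, with equality if $\nu=1$. From $D^{-a_0-(\nu-1)a}\le\eta$ and $a\ge a_0$ we get $D^{-a}\le\tau$. Since $\ee(f)\ge\ee(f_\rho)$, the bounds \eqref{eq:complete} and \eqref{eq:tau} give
\[
D^{1/2-a_0}\Lambda\le C_0D^{-a_0}\tau^{\nu-1}\le C_0\eta .
\]
So the test is passed at this stage at the latest. The case $s=s_0$ shows that it is passed at some stage for every $\rho\in\Pc_{s_0}$.

It remains to count samples and bits. The numbers $D_{\max}$, $1/\tau$, $N$, $J$ and $1/\zeta$ are bounded by a fixed power of $1/\eps$. A scan examines at most $(N+D)(2J+1)$ exchanges. By Lemma~\ref{lem:search}, a run with accurate estimates makes at most $K\le\eps^{-C}$ estimates. We halt with output $0$ if this number is exceeded. Each estimate concerns the mean of a variable bounded by a constant, and has a prescribed accuracy $\alpha\in\{\zeta,\eta\}$. We compute it from $\lceil C\alpha^{-2}\log(20K)\rceil$ fresh samples, rounding each summand to a multiple of $\alpha/2$. By Hoeffding's inequality, applied conditionally on the past, all estimates are accurate with probability at least $0.9$. The total number of samples is polynomial in $1/\eps$.

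A candidate is stored through the multiplicities of the $2D+1$ elements of $\mathcal A_1$ and the list $\psi_{N+1},\dots,\psi_{N+D}$. In addition, the algorithm needs a bounded number of counters and running sums. Stage $D$ therefore uses $O(D\log(1/\eps))$ bits. Since $D\le\lceil\eta^{-\kappa}\rceil$ and $\kappa<2$, the storage bound follows, with a constant independent of $s$. For an evaluator, we run the algorithm with $\eps/2$ and make one more estimate, namely of $\ee(\hat f)$ to within $\eps/2$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Fix $b\in(\frac12,a_0)$. Let $D=\lceil n^{1/(2\nu a_0)}\rceil$ and $J=D+\lceil n^{1/(2a_0-1)}\rceil$, so that $\|f_\rho-S_Jf_\rho\|_\infty\le Rn^{-1/2}$. Write $f_\rho=\sum_j\beta_j\phi_j$, and put $w=(j^b\beta_j)_{j\le J}$ and $\psi(x)=(j^{-b}\phi_j(x))_{j\le J}$. Then $S_Jf_\rho=\langle w,\psi\rangle$. Since $p\ge2$, H\"older's inequality bounds $w$, and we have
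\[
|w|+|\psi(x)|\le C,\qquad |w_{>D}|\le CD^{b-a_0},\qquad |\psi_{>D}(x)|\le CD^{1/2-b}.
\]
Let $\sigma_1,\dots,\sigma_D$ be independent vectors indexed by $D<j\le J$, each with four-wise independent uniform signs as entries. Each vector can be stored in $O(\log J)$ bits \cite{AMS}. Define $\Pi z=D^{-1/2}(\langle\sigma_l,z\rangle)_{l\le D}$. Expanding the square shows that $\langle\Pi z,\Pi z'\rangle$ has mean $\langle z,z'\rangle$ and variance at most $2|z|^2|z'|^2/D$. Set
\[
\Phi(x)=(\psi_{\le D}(x),\Pi\psi_{>D}(x))\in\RR^{2D},\qquad w^*=(w_{\le D},\Pi w_{>D}).
\]
Then $\EE|\Phi(x)|^2+\EE|w^*|^2\le C$. For each $x$, the error $\langle w^*,\Phi(x)\rangle-S_Jf_\rho(x)$ has mean zero and variance at most $CD^{-2a_0}$.

Let $B=R+1$. Let $\tilde\ell$ agree with $\ell$ on $[-B,B]$ and continue affinely outside, with slopes $g_\ell(\pm B,y)$. This loss is convex. Its subgradient $\tilde g$ is bounded and satisfies the H\"older condition of Assumption~\ref{ass:loss} on all of $\RR$. Hence
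\[
\tilde\ell(u+z,y)\le\tilde\ell(u,y)+\tilde g(u,y)z+C|z|^\nu\qquad\text{for all }u,z\in\RR .
\]
Let $\tilde\ee$ be the associated risk. Averaging over the signs removes the linear term, so
\begin{equation}\label{eq:sketch}
\EE\,\tilde\ee(\langle w^*,\Phi\rangle)\le\ee(S_Jf_\rho)+CD^{-\nu a_0}\le\ee(f_\rho)+Cn^{-1/2}.
\end{equation}

Start from $w^{(0)}=0$. Obtain $w^{(i)}$ from
\[
w^{(i-1)}-n^{-1/2}\,\tilde g\big(\langle w^{(i-1)},\Phi(X_i)\rangle,Y_i\big)\Phi(X_i)
\]
by unbiased random rounding to the grid $(nD)^{-1/2}\mathbb Z^{2D}$. The rounding error has conditional mean zero and squared norm at most $2/n$. As in \cite{NJLS}, expanding the square and using convexity gives
\[
\EE|w^{(i)}-w^*|^2\le\EE|w^{(i-1)}-w^*|^2-\frac2{\sqrt n}\EE\big[\tilde\ee(\langle w^{(i-1)},\Phi\rangle)-\tilde\ee(\langle w^*,\Phi\rangle)\big]+\frac Cn .
\]
Let $\bar f=\frac1n\sum_{i=0}^{n-1}\langle w^{(i)},\Phi\rangle$. Summing over $i$ and using \eqref{eq:sketch} gives $\EE\,\tilde\ee(\bar f)\le\ee(f_\rho)+Cn^{-1/2}$.

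We output the truncation $\hat f$ of $\bar f$ to $[-B,B]$. For every measurable $E\subset\Omega$, the minimality of $f_\rho$ and the monotonicity of $g_\ell$ give
\[
0\le\ee(f_\rho+\one_E)-\ee(f_\rho)\le\EE[\one_E(X)g_\ell(B,Y)].
\]
Thus $\EE[g_\ell(B,Y)\mid X]\ge0$, and in the same way $\EE[g_\ell(-B,Y)\mid X]\le0$. It follows that $\ee(\hat f)\le\tilde\ee(\bar f)$, which proves the risk bound. The algorithm stores the sign vectors, the iterate and the sum of the iterates. The last two are grid points with coordinates bounded by a power of $n$. Hence $\St\le CD\log n$. \qed

\subsection{Proof of Proposition~\ref{prop:free}}

Let $\eta=\eps/(C_0+4)$. We first show that $\ee(f_\rho)$ can be estimated to within $\eta$ with polynomially many samples and $O(\log(1/\eps))$ bits. Let $c>0$ be a small constant. Choose a power of two $J'$, polynomial in $1/\eps$, with $R(J')^{1/2-a_0}\le c\eta$.

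In case (i), orthonormality gives $\ee(f_\rho)=\EE[Y^2]-\sum_j(\EE[Y\phi_j(X)])^2$. By \eqref{eq:tail}, the terms with $j>J'$ contribute at most $(c\eta)^2$. In case (ii), $S_{J'}f_\rho$ is constant on each dyadic interval $I$ of length $1/J'$, and is uniformly within $c\eta$ of $f_\rho$. For small $c$, it follows that
\[
\ee(f_\rho)\le\sum_I\ \min_{u\in c\eta\mathbb Z\cap[-R,R]}\EE[\ell(u,Y)\one_I(X)]\le\ee(f_\rho)+\eta/2 .
\]
Both formulas involve polynomially many means. We estimate them one after another, to a sufficiently small polynomial accuracy, keeping only running sums and minima.

Now run $\textsc{Search}(D,\tau)$ for $D=1,\dots,\lceil\eta^{-1/(\nu a_0)}\rceil$, with $\tau=\min\{\eta^{1/\nu},D^{-a_0}\}$. Estimate the risk of each output to within $\eta$. Stop when this estimate exceeds the estimate of $\ee(f_\rho)$ by at most $(C_0+2)\eta$. The excess risk is then at most $\eps$. If $\rho\in\Pc_s$ and $D=\lceil\eta^{-1/(\nu a)}\rceil$, then $D^{-a}\le\tau$, and \eqref{eq:complete} shows that the procedure stops by this stage. Samples, bits and failure probabilities are counted as in the proof of Theorem~\ref{thm:upper}. \qed

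\section{Conclusions}

For uniformly bounded bases, bounded responses and polynomial sample sizes, we have shown that the worst-case storage exponent of one-pass risk minimization is $1/(a_0+(\nu-1)a)$. The same exponent governs the estimation of the minimal risk. The storage guarantee of AS-SMD can therefore be improved, but only to a definite limit. When the loss is not smooth, choosing the dimension from the data cannot lower the exponent below $1/a_0$ in general, however regular the minimizer is.

Some questions remain open. We attain the exponent $\kappa$ with $O(\eps^{-2})$ samples only when $p\ge2$ and either $\nu=1$ or $s=s_0$. In the other cases our algorithm uses a larger polynomial number of samples, and we do not know whether this is necessary. Our lower bound also uses the fact that each sample is seen once. An extension to several passes by the same method would require a version of Lemma~\ref{lem:key} for interactive communication.

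\appendix
\section{Appendix}\label{sec:appendix}

\begin{lemma}\label{lem:basis}
The interlaced Walsh system is a Schauder basis of $\LL^p[0,1)$ for $1<p<\infty$.
\end{lemma}

\begin{proof}
Let $W_N$ be the partial sum operators of the Walsh system in Paley order. Paley's theorem \cite{Paley} states that they are uniformly bounded on $\LL^p$ for $1<p<\infty$. Let $P_m$ be the orthogonal projection onto the span of $r_1,\dots,r_m$. For $p\ge2$, Khintchine's inequality gives $\|P_mf\|_{\LL^p}\le C_p\|P_mf\|_{\LL^2}\le C_p\|f\|_{\LL^p}$. The case $p<2$ follows by duality. Every partial sum operator of the interlaced system has the form $W_N-P_{m'}+P_m$, where $m'$ is the number of Rademacher functions among the first $N$ Walsh functions. These operators are therefore uniformly bounded. They converge to the identity on Walsh polynomials, which are dense, and hence on all of $\LL^p$. Uniqueness of the expansion follows from orthogonality.
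\end{proof}

\begin{lemma}\label{lem:h}
For every integer $k\ge1$ there is a Borel function $h:\RR\to[-1,1]$ such that $h=e^{-5k}$ on $(0,\infty)$ and $\EE[h(\xi)\xi^j]=0$ for $0\le j<k$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density and $I=[-\sqrt k,0]$. The Legendre polynomials $L_j$ satisfy $|L_j|\le1$ on $[-1,1]$ and $|L_j(z)|\le(2z)^j$ for $z\ge1$. The polynomials
\[
P_j(t)=\Big(\frac{2j+1}{\sqrt k}\Big)^{1/2}L_j\Big(1+\frac{2t}{\sqrt k}\Big),\qquad 0\le j<k,
\]
are orthonormal on $I$ for Lebesgue measure. They satisfy $|P_j|\le(2\sqrt k)^{1/2}$ on $I$, and $|P_j(t)|\le(2\sqrt k)^{1/2}2^ke^{2\sqrt k\,t}$ for $t>0$. Hence $m_j=\int_0^\infty P_j\varphi$ satisfies $|m_j|\le(2\sqrt k)^{1/2}2^ke^{2k}$. Define
\[
h=e^{-5k}\Big(\one_{(0,\infty)}-\frac{\one_I}{\varphi}\sum_{j<k}m_jP_j\Big).
\]
By orthonormality, $\int hP_j\varphi=0$ for all $j<k$, which is the moment condition. On $I$,
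\[
e^{5k}|h|\le\sqrt{2\pi}\,e^{k/2}\cdot2k^{3/2}\,2^ke^{2k}\le e^{5k}. \qedhere
\]
\end{proof}

The last lemma uses the standard decoupling and net arguments; see \cite[Chapters~4 and~6]{Ver}.

\begin{lemma}\label{lem:gram}
The matrix $G$ in the proof of Lemma~\ref{lem:key} satisfies
\[
\PP(\|G-I\|>\delta)\le\exp(6q-\delta^2d/4096).
\]
\end{lemma}

\begin{proof}
The diagonal entries of $G$ equal $1$. Write $G-I=G_1+G_2$. Here $G_1$ contains the off-diagonal entries within the pairs $(x_{2l-1},x_{2l})$, and $G_2$ contains the entries between different pairs.

Given $Z=z$ and $x$, the vector $x'$ has density at most $1/\PP(Z=z)$ with respect to the uniform distribution. By Hoeffding's inequality,
\[
\PP\big(|\langle x,x'\rangle|>\delta d/2\big)\le\sum_{z:\,\PP(Z=z)>0}\PP(Z=z)\,\frac{2e^{-\delta^2d/8}}{\PP(Z=z)}\le2e^qe^{-\delta^2d/8}.
\]
Since $\|G_1\|=\max_l|\langle x_{2l-1},x_{2l}\rangle|/d$, we get $\PP(\|G_1\|>\delta/2)\le2qe^qe^{-\delta^2d/8}$.

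For $G_2$, fix a unit vector $b\in\RR^{2q}$ and put $y_l=b_{2l-1}x_{2l-1}+b_{2l}x_{2l}$. These vectors are independent. Each $x_i$ is uniform on $\{\pm1\}^d$, so the Cauchy--Schwarz inequality gives
\[
\EE e^{\langle u,y_l\rangle}\le\exp\big((b_{2l-1}^2+b_{2l}^2)|u|^2\big),\qquad u\in\RR^d .
\]
Hence $y_E=\sum_{l\in E}y_l$ satisfies $\EE e^{\langle u,y_E\rangle}\le e^{|u|^2}$ for every $E\subset\{1,\dots,q\}$. Let $g$ be an independent standard Gaussian vector in $\RR^d$, and let $\alpha^2\le\frac18$. Since $y_E$ and $y_{E^c}$ are independent,
\[
\EE e^{\alpha\langle y_E,y_{E^c}\rangle}\le\EE e^{\alpha^2|y_E|^2}=\EE e^{\sqrt2\alpha\langle g,y_E\rangle}\le\EE e^{2\alpha^2|g|^2}=(1-4\alpha^2)^{-d/2}\le e^{4\alpha^2d}.
\]
If $E$ is a uniformly random subset of $\{1,\dots,q\}$, then
\[
d\,b^\top G_2b=\sum_{l\ne l'}\langle y_l,y_{l'}\rangle=4\,\EE_E\langle y_E,y_{E^c}\rangle .
\]
Jensen's inequality thus gives $\EE\exp(\alpha d\,b^\top G_2b/4)\le e^{4\alpha^2d}$. Taking $\alpha=\pm\delta/128$ yields
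\[
\PP\big(|b^\top G_2b|>\delta/4\big)\le2e^{-\delta^2d/4096}.
\]
The unit sphere of $\RR^{2q}$ has a $\frac14$-net with at most $9^{2q}$ points, and $\|G_2\|$ is at most twice the maximum of $|b^\top G_2b|$ over this net. Hence $\PP(\|G_2\|>\delta/2)\le2\cdot81^qe^{-\delta^2d/4096}$. The lemma follows from $2qe^q+2\cdot81^q\le e^{6q}$.
\end{proof}

\end{document}
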